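# Corners of value functions and stopping boundaries in discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value $V(t,x)=\sup_\tau \mathrm E\,g(t+\tau,x+X_\tau)$ of a stopping problem for a random walk $X$, with stopping set $\{x\ge b(t)\}$ and without smooth fit. Christensen and Fischer proved that $V(t,\cdot)$ is non-differentiable on a dense subset of the continuation set when the steps have atoms of both signs, $g$ is convex in $x$ near the boundary, and $b$ increases slowly to infinity. They conjectured that $b$ has a dense set of corners as well.

We extend their theorem to non-convex gains satisfying an integrability condition, and to bounded or oscillating boundaries whose growth is controlled by two atoms. Density then follows from an arithmetic condition. Under the integrability condition this is also necessary, if one of the two atoms is the largest.

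We prove the conjecture for $C^2$ gains with dominated derivatives and locally Lipschitz boundaries that increase strictly to infinity with slope tending to zero. In this class we determine exactly which step laws produce dense corners. Without any additional assumption the conjecture is false.

The class contains the $S_n/n$ problem for all centred steps of finite positive variance. If these steps are discrete, as in the Chow–Robbins game, then $b''$ consists of a strictly negative density and positive point masses on a dense set.

## 1 Motivation

Let $X_n=\xi_1+\dots+\xi_n$ be a random walk and consider
$$V(t,x)=\sup_\tau \mathrm E\,g(t+\tau,x+X_\tau),\qquad t>0,\ x\in\mathbb R, \tag{1}$$
where $\tau$ ranges over a.s. finite stopping times with values in $\{0,1,\dots\}$. Suppose that stopping is optimal exactly when $x\ge b(t)$. For diffusions, $V$ and $b$ are continuously differentiable under suitable conditions, see [DP20, DL24]. Atoms in the step law change this picture.

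Christensen and Fischer [CF20, Theorem 1] proved that $V(t,\cdot)$ is non-differentiable on a dense subset of $(-\infty,b(t))$. They assume atoms of both signs, failure of smooth fit, convexity of $g(t,\cdot)$ near the boundary, and a monotone unbounded $b$ with $b(t+1)-b(t)\to0$. In their Remark 4 they conjecture that $b$ has a dense set of corners, so that the continuation set is not convex. They give numerical evidence for the Chow–Robbins game [CR65]. We know of no later proof, even for that game. Other work on its boundary concerns computation [CF22] and asymptotics [She69, Elt25, Vec26].

Section 2 contains two general results. Theorem 1 includes the theorem of [CF20] and, under an integrability condition, identifies all corners of $V(t,\cdot)$. Theorem 2 treats smooth gains and boundaries that increase strictly to infinity with vanishing slope. There the corners of $b$ are dense if and only if the set $A$ of atoms satisfies $\inf A\le0<\sup A$.

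In Section 3 we verify these assumptions for the $S_n/n$ problem with centred steps of finite positive variance. For discrete steps we compute the non-atomic part of $b''$ and find that $b$ is neither convex nor concave on any interval. We also give a counterexample to the conjecture in its original generality.

Two ideas are taken from [CF20]: a corner of $V$ arises when the walk can land exactly on the boundary, and such paths can be built by taking downward steps first. Our derivative formulas are envelope arguments in the spirit of [MS02, DS19].

## 2 Results

We use the framework of [CF20]. The steps are i.i.d., and $A$ is the possibly empty set of their atoms. The gain $g$ is continuous and differentiable in $x$, the expectations in (1) exist, and $V$ is finite. The stopping set is $\{V=g\}=\{x\ge b(t)\}$ for a real-valued function $b$. Its complement is $C$, and $C_t=(-\infty,b(t))$.

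Write $z=(t,x)$, $z_t=(t,b(t))$, $e=(0,1)$, $Z_n=(n,X_n)$ and
$$\tau_z=\inf\{n\ge0: x+X_n\ge b(t+n)\},\qquad \tau_z^\circ=\inf\{n\ge0: x+X_n> b(t+n)\}.$$
We assume that $\tau_z$ is a.s. finite and optimal for every $z$. Then $\tau^\circ_z\le\tau_{z-e}$ is finite too. Put
$$W=V-g,\qquad F_\sigma(z)=\mathrm E\,g(z+Z_\sigma)-g(z)\le W(z).$$
When we differentiate $F_\sigma$, the stopping time $\sigma$ is held fixed as a function of the steps. Smooth fit fails at $z_t$ exactly when
$$\kappa(t):=\limsup_{h\downarrow0}W(z_t-he)/h>0 .$$

Let $K_t$ be the set of $x\in C_t$ with $P(x+X_{\tau_z}=b(t+\tau_z))>0$. Up to a null set, an event $\{X_n=y\}$ forces $\xi_1,\dots,\xi_n\in A$. Hence $x\in K_t$ if and only if there are $n\ge1$ and atoms $a_1,\dots,a_n$ whose partial sums $s_j$ satisfy
$$x+s_j<b(t+j)\quad(0\le j<n),\qquad x+s_n=b(t+n). \tag{2}$$

We use three conditions on the gain.

* **(H1)** For each $z\in C$ there is $\varepsilon>0$ such that, a.s., $g(t+\tau_z,\cdot)$ is convex on the $\varepsilon$-neighbourhood of $x+X_{\tau_z}$.
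* **(H2)** For each compact $Q\subset(0,\infty)\times\mathbb R$, $\ \mathrm E\sup_n\sup_{z\in Q}(|g|+|g_x|)(z+Z_n)<\infty$.
* **(H3)** $g$ is $C^2$, and the bound in (H2) holds for all partial derivatives of order at most two.

**Lemma 1.** *Let $z=(t,x)$ and $\tau=\tau_z$.*

*(a) Under (H2), $\tau_z^\circ$ is optimal, and*
$$\partial_x^+V(z)=\mathrm E\,g_x(z+Z_\tau),\qquad \partial_x^-V(z)=\mathrm E\,g_x(z+Z_{\tau^\circ_z}),$$
$$\partial_x^+V(z)-\partial_x^-V(z)=\mathrm E[\kappa(t+\tau);\ x+X_\tau=b(t+\tau)].$$

*(b) Under (H1), if $\kappa>0$ everywhere and $x\in K_t$, then $V(t,\cdot)$ is not differentiable at $x$.*

*Proof.* (a) The functions $F_\sigma(t,\cdot)$ are locally Lipschitz uniformly in $\sigma$, so $W(t,\cdot)$ is continuous. Almost surely, $\tau_{z+he}=\tau$ and $\tau_{z-he}=\tau^\circ_z$ for all small $h>0$. Dominated convergence therefore shows that $\tau_z^\circ$ is optimal.

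If $\sigma$ is optimal at $z$ and $\sigma_h=\tau_{z+he}$, then
$$F_\sigma(z+he)-F_\sigma(z)\le W(z+he)-W(z)\le F_{\sigma_h}(z+he)-F_{\sigma_h}(z).$$
Take $\sigma=\tau$ for $h>0$ and $\sigma=\tau_z^\circ$ for $h<0$. Dividing by $h$ and using dominated convergence gives both one-sided derivatives. In particular,
$$\kappa(t)=g_x(z_t)-\mathrm E\,g_x(z_t+Z_{\tau^\circ_{z_t}}).$$
The times $\tau$ and $\tau^\circ_z$ differ only on $\{x+X_\tau=b(t+\tau)\}$. The Markov property at $\tau$ gives the last formula.

(b) Let $B$ be the event that the walk follows a path as in (2), and let $p=P(B)>0$. From $z+he$ use the rule $\tau$. From $z-he$ use it too, except that on $B$ we continue optimally at time $n$. By (H1), for small $h>0$,
$$V(z+he)+V(z-he)-2V(z)\ge p\,W(z_{t+n}-he).$$
Since $\kappa(t+n)>0$, the right side is not $o(h)$. ∎

**Lemma 2.** *If $c_n\to\infty$ and $c_{n+1}-c_n\to0$, then $(c_n-nv)_n$ is dense modulo $d$ for all $v\in\mathbb R$ and $d>0$.*

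*Proof.* If $qv\in d\mathbb Z$ for some integer $q\ge1$, use the subsequence $c_{qk}$. It tends to infinity with increments tending to zero. Otherwise, given $\varepsilon>0$, choose $q$ such that the points $-jv$, $0\le j<q$, are $\varepsilon$-dense modulo $d$. Any $q$ consecutive terms with large indices are then $2\varepsilon$-dense. ∎

Given atoms $u<v$, let $G$ be the closed subgroup of $\mathbb R$ generated by $A-A$. Thus $G=\mathbb R$ or $G=d\mathbb Z$ with $d>0$. Define the record times
$$N_t=\{n\ge1:\ b(t+n)-nv<b(t+j)-jv\ \text{ for all } 0\le j<n\}.$$

**Theorem 1.** *Fix $t>0$. We assume that:*

* *smooth fit fails at every boundary point;*
* *(H1) or (H2) holds;*
* *there are atoms $u<v$ with*
$$b(t+n)-nu\ge b(t)\ \text{ for all } n,\qquad b(t+n)-nu\to\infty,\qquad \inf_n\,(b(t+n)-nv)=-\infty. \tag{3}$$

*Then $V(t,\cdot)$ is non-differentiable at every point of $K_t$ and, under (H2), at no other point of $C_t$. The set $K_t$ is dense in $C_t$ if*
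$$G=\mathbb R,\quad\text{or}\quad G=d\mathbb Z\ \text{ and }\ \{b(t+n)-nv: n\in N_t\}\ \text{is dense modulo } d. \tag{4}$$
*If (H2) holds and $v=\max A$, then (4) is also necessary for $V(t,\cdot)$ to be non-differentiable on a dense subset of $C_t$.*

*Proof.* The first assertion follows from Lemma 1. Write $c_n=b(t+n)$. The rest has two parts.

**1. Sufficiency.** Fix $x$ and $\varepsilon>0$ with $x+2\varepsilon<c_0$. The finite sums $\sum(a_i-u)$, $a_i\in A$, form a subsemigroup of the compact group $G/(v-u)\mathbb Z$. Its closure is a subgroup that contains $A-u$, so it is the whole group.

Hence there are finitely many words $(a_1,\dots,a_\ell)$ whose sums $\sum(a_i-u)$ are $\varepsilon$-dense in this group. By appending copies of $u$ we give them a common length $\ell$. Let $R$ bound the absolute values of all their partial sums $\sum_{i\le j}(a_i-u)$. Choose $L$ with $c_j-ju>c_0+R$ for $j\ge L$.

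By (3), $N_t$ is infinite and $nv-c_n\to\infty$ along $N_t$. Since $nu\equiv nv$ modulo $G$, condition (4) gives infinitely many $n\in N_t$ with $\operatorname{dist}(c_n-nu-x,G)<\varepsilon$. For each of them choose one of our words and an integer $k$ such that
$$x':=c_n-nu-\sum_{i=1}^\ell(a_i-u)-k(v-u)\in(x-2\varepsilon,x+2\varepsilon).$$
We have $k(v-u)=c_n-nu+O(1)$ and $(n-k)(v-u)=nv-c_n+O(1)$. So $k\ge1$ and $n-k\ge L+\ell$ when $n$ is large.

Starting from $x'$, take $L$ steps $u$, then the word, then $n-k-L-\ell$ steps $u$, and finally $k$ steps $v$. This path ends at $c_n$. Its position at time $j<n$ is

* $x'+ju<c_0+ju\le c_j$, if $j\le L$;
* at most $x'+ju+R<c_j$, if $L\le j\le n-k$;
* $c_n-(n-j)v<c_j$, if $j\ge n-k$, because $n\in N_t$.

Thus $x'\in K_t$.

**2. Necessity.** Let $G=d\mathbb Z$ and $v=\max A$. A path as in (2) satisfies $c_n-c_j<s_n-s_j\le(n-j)v$ for all $j<n$, so $n\in N_t$. Moreover, $x=c_n-s_n\equiv c_n-nv$ modulo $d$. If $K_t$ is dense in a half-line, (4) follows. ∎

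**Remark 1.** Theorem 1 contains [CF20, Theorem 1]. There $u<0<v$, and $b$ is unbounded with $b(t+1)-b(t)\to0$. We read their monotonicity assumption as "non-decreasing", which is the case their proof treats. Then (3) holds, $N_t$ contains all large $n$, and Lemma 2 gives (4). This also works for $u=0$. Their convexity assumption covers a fixed neighbourhood of all possible stopping positions and so implies (H1).

We now turn to the boundary. We say that $b$ has a *corner* at $t$ if both one-sided derivatives exist and $b'_-(t)<b'_+(t)$. This is the behaviour conjectured in [CF20].

**Theorem 2.** *We assume that:*

* *smooth fit fails at every boundary point;*
* *(H3) holds;*
* *$b$ is locally Lipschitz, strictly increasing and unbounded;*
* *$\eta(t):=\operatorname{ess\,sup}_{s\ge t}b'(s)\to0$ as $t\to\infty$.*

*Then the following are equivalent:*

1. *$A\neq\emptyset$ and $\inf A\le0<\sup A$.*
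2. *For every $t>0$, $V(t,\cdot)$ is non-differentiable on a dense subset of $C_t$.*
3. *The corners of $b$ are dense in $(0,\infty)$.*

*If they fail, $b$ is continuously differentiable on some half-line $(T,\infty)$.*

*Proof.* Parts 1–4 prove that statement 1 implies statement 3. Part 5 proves the remaining assertions.

**1. A supporting parabola.** Let $\sigma_t=\tau^\circ_{z_t}\ge1$. By Lemma 1, $F_{\sigma_t}(z_t)=0$ and $\partial_xF_{\sigma_t}(z_t)=-\kappa(t)$. Define $m(t)$ by
$$\nabla F_{\sigma_t}(z_t)=\kappa(t)\,(m(t),-1).$$
By (H3), the second derivatives of $F_\sigma$ are locally bounded uniformly in $\sigma$. Also $F_{\sigma_t}(z_s)\le W(z_s)=0$ for all $s$. Taylor's formula gives, for each compact interval $I$, a constant $M$ with
$$b(s)-b(t)\ge m(t)(s-t)-\frac{M}{\kappa(t)}(s-t)^2,\qquad s,t\in I. \tag{5}$$
Letting $s\downarrow t$ shows that $m(t)\le\eta(t)$.

**2. An interval with positive slope.** Fix a non-degenerate compact interval $I$. The sets $\{t\in I:\kappa(t)\ge1/k\}$, $k\ge1$, cover $I$. By Baire's theorem one of them is dense in an open subinterval $I'$.

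At the points of this set, (5) gives $b(t+h)+b(t-h)-2b(t)\ge-2kMh^2$ whenever $t\pm h\in I'$. By continuity the same holds at all $t\in I'$. Hence $b(t)+kMt^2$ is convex on $I'$.

Since $b$ is Lipschitz and strictly increasing, it has a positive derivative at some point of $I'$. The one-sided derivatives of a convex function are continuous at each point of differentiability. So there are $c>0$ and $J=[t_1,t_2]\subset I'$, of length $|J|>0$, with $b'_\pm\ge c$ on $J$.

Choose an integer $n_0\geq1$ with $\eta(n_0)\le c/2$. For $n\ge n_0$, the function $t\mapsto b(t)-b(t+n)$ increases on $J$ with slope at least $c/2$.

**3. A path from the boundary to the boundary.** Assume statement 1. We find $t_0\in J$, $n\ge n_0$ and atoms with partial sums $s_j$ such that
$$b(t_0)+s_j<b(t_0+j)\quad(1\le j<n),\qquad b(t_0)+s_n=b(t_0+n). \tag{6}$$

*Case 1: there are atoms $u\le0<v$.* Let $t_*$ be the midpoint of $J$. By Lemma 2 there are arbitrarily large $n$ for which $b(t_*+n)-b(t_*)-nv$ lies within $c|J|/4$ of $(v-u)\mathbb Z$. The slope bound and the intermediate value theorem give $t_0\in J$ and an integer $k$ with
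$$b(t_0+n)-b(t_0)=(n-k)u+kv.$$
The left side is positive and $o(n)$, so $0<k<n$ for large $n$.

Take $n-k$ steps $u$ and then $k$ steps $v$. The first part stays below the boundary because $b$ is strictly increasing. The function $b(s)-sv$ is eventually strictly decreasing and tends to $-\infty$. Hence for large $n$, uniformly in $t_0\in J$, we have $b(t_0+n)-(n-j)v<b(t_0+j)$ for all $j<n$. This handles the second part.

*Case 2: there are arbitrarily small positive atoms.* Choose an atom $0<\delta<c|J|/2$ so small that
$$f_j(t):=b(t)+j\delta-b(t+j)<0\qquad(t\in J,\ 1\le j\le n_0).$$
Since $b(t)=o(t)$, there is a first $n\ge1$ with $f_n(t_2)\ge0$. Then $n>n_0$ and $f_n(t_2)<\delta$, so $f_n(t_1)<0$. Let $t_0\in J$ be a zero of $f_n$. For $n_0<j<n$ we have $f_j(t_0)\le f_j(t_2)<0$. Thus $n$ steps of size $\delta$ satisfy (6).

**4. The path creates a corner.** Let $B$ be the event that the walk follows the path (6), and let $p=P(B)>0$. Put $\sigma=\sigma_{t_0}$, so that $\sigma>n$ on $B$. Let $\sigma'$ equal $n$ on $B$ and $\sigma$ elsewhere. By the Markov property,
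$$F_\sigma(z)-F_{\sigma'}(z)=p\,F_{\sigma_{t_0+n}}(z+z_{t_0+n}-z_{t_0}).$$
Hence both $s\mapsto F_\sigma(z_s)$ and $s\mapsto F_{\sigma'}(z_s)$ attain their maximum $0$ at $t_0$.

Suppose $b$ were differentiable at $t_0$. Both functions would have derivative zero there, and subtraction would give
$$p\,\kappa(t_0+n)\,\big(m(t_0+n)-b'(t_0)\big)=0 .$$
But $m(t_0+n)\le c/2$ and $b'(t_0)\ge c$. So $b$ is not differentiable at $t_0$. By the convexity in Part 2, it has a corner there. Since $I$ was arbitrary, statement 3 follows.

**5. The remaining assertions.** In Case 1, statement 2 follows from Theorem 1 as in Remark 1. In Case 2, start at $x\in C_t$ and take steps of a small atom $\delta>0$. This path enters the stopping set with an overshoot $r\in[0,\delta)$, so $x-r\in K_t$. Thus $K_t$ is dense, and Lemma 1 gives statement 2.

Now suppose statement 1 fails. If there is no positive atom, a path of atoms started on or below the boundary stays strictly below it afterwards. Otherwise $a:=\inf A>0$. Choose $T$ with $\eta(T)<a/2$. For $t>T$, any atom then takes a point $x>b(t)-a/2$ strictly above $b(t+1)$.

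In both cases, for all large $t$ and all $x\le b(t)$ close to $b(t)$, the walk a.s. does not land on the boundary at any time $1\le n\le\tau_z^\circ$. So $K_t$ misses a left neighbourhood of $b(t)$, and statement 2 fails by Lemma 1.

Furthermore, for such $t$, almost surely $\sigma_s=\sigma_t$ for all $s$ close to $t$. By dominated convergence, $\kappa$ and $m$ are continuous at $t$. Applying (5) to both $(s,t)$ and $(t,s)$ gives $b'(t)=m(t)$. Thus $b$ is $C^1$ on a half-line, and statement 3 fails. ∎

**Remark 2.** When statement 3 holds, $b$ is concave on no interval. Hence the intersection of $C$ with a disc centred at any $z_t$ is never convex.

**Remark 3.** Under the assumptions of Theorem 2, let $x\in K_t$, with a path (2) of probability $p$. Stopping at the end of this path and continuing with $\sigma_{t+n}$ are both optimal. The gradients of the two expected gains differ by $p\,\kappa(t+n)(m(t+n),-1)$. Both gains touch $V$ from below at $z$, so $\partial_tV(z)$ does not exist if $m(t+n)>0$. By (5), this inequality holds whenever $b'$ is locally bounded away from zero, as it is in Theorem 3 below.

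## 3 Examples

**Example 1 (the $S_n/n$ problem).** Let $g(t,x)=x/t$. Steps $\pm1$ with equal probabilities give the Chow–Robbins game. At integer times, the existence of an optimal rule and the growth of $b$ like $\sqrt t$ go back to [CR65, Dvo67]. We need real times and bounds on the slope, so we include the proofs.

**Theorem 3.** *Let $g(t,x)=x/t$, $\mathrm E\xi_1=0$ and $0<\nu^2=\mathrm E\xi_1^2<\infty$.*

*(a) The framework of Section 2 and all assumptions of Theorem 2 hold. The function $b$ is locally semiconvex, and for almost every $t$,*
$$0<\frac{b(t)}{t(t+1)}\le b'(t)\le\frac{b(t)}t\le\frac{\pi\nu}{\sqrt t}.$$
*In particular, the corners of $b$ are dense if and only if $A\ne\emptyset$ and $\inf A\le0<\sup A$.*

*(b) If $P(\xi_1\in A)=1$, then the measure $\partial_x^2V(t,\cdot)$ is purely atomic for every $t$, and*
$$b''(dt)=q(t)\,dt+\sum_{s\in S}\big(b'_+(s)-b'_-(s)\big)\,\delta_s(dt).$$
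*Here the set $S$ of corners is countable and dense, and the function $q$ in (10) is strictly negative. So $b$ is neither convex nor concave on any interval.*

*Proof.* **1. The boundary.** Doob's inequality for the backward martingale $X_n/n$ gives $\mathrm E\sup_{n\ge1}|X_n|/n<\infty$. This implies (H3).

Put $\gamma(t)=1/(t(t+1))$. The one-step drift of $(x+X_n)/(t+n)$ is $-\gamma(t+n)(x+X_n)$. Therefore
$$F_\sigma(t,x)=-\sum_{n\ge0}\gamma(t+n)\,\mathrm E[x+X_n;\sigma>n]=\beta_\sigma(t)-x\,\Gamma_\sigma(t), \tag{7}$$
where
$$\beta_\sigma(t)=\mathrm E\frac{X_\sigma}{t+\sigma},\qquad \Gamma_\sigma(t)=\frac1t-\mathrm E\frac1{t+\sigma}=\sum_{n\ge0}\gamma(t+n)P(\sigma>n).$$
For $\sigma\ge1$ we have $\gamma(t)\le\Gamma_\sigma(t)\le1/t$. Thus the stopping set is $\{x\ge b(t)\}$, with
$$b(t)=\sup_{\sigma\ge1}\beta_\sigma(t)/\Gamma_\sigma(t),$$
a ratio formula of Gittins type [Git79]. These ratios and their first two derivatives are locally bounded uniformly in $\sigma$. So $b$ is locally Lipschitz and locally semiconvex.

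The Cauchy–Schwarz inequality and Wald's second identity give, for $n\ge1$,
$$|\mathrm E[X_n;\sigma>n]|\le\nu\sqrt{\mathrm E(\sigma\wedge n)\,P(\sigma>n)}\le\frac{\nu\,\mathrm E(\sigma\wedge n)}{\sqrt n}\le\frac{\nu\,(t+n)\,t\,\Gamma_\sigma(t)}{\sqrt n}.$$
The last step uses $\sigma\wedge n\le(t+n)\sigma/(t+\sigma)$. By (7),
$$b(t)\le\nu t\sum_{n\ge1}\frac1{(t+n+1)\sqrt n}\le\pi\nu\sqrt t .$$

For a lower bound, let $N=\lceil t\rceil$. Stop at $N$ if $X_N>0$, and at $2N$ otherwise. This gives
$$b(t)\ge \frac{tN\,\mathrm EX_N^+}{(t+N)(t+2N)},$$
so $b$ is positive and unbounded.

By the law of the iterated logarithm, $\tau_z$ is a.s. finite. A finite first entrance time into the stopping set is optimal when $\mathrm E\sup_n|g(z+Z_n)|<\infty$, see [PS06, Section 1.2]. Finally, Lemma 1 gives $\kappa(t)=\Gamma_{\sigma_t}(t)\ge\gamma(t)>0$.

**2. The slope.** Let $F=\sup_{\sigma\ge1}F_\sigma$. Then $W=F^+$ and $F(z_t)=0$. Fix $t$, put $x=b(t)$, and let
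$$\sigma=\inf\{n\ge1:x+X_n\ge b(t+n)\},\qquad R=\frac{x+X_\sigma}{t+\sigma},\qquad\Gamma(t)=\Gamma_\sigma(t).$$
This rule is optimal after its first step. So $F_\sigma(z_t)=F(z_t)=0$, that is, $\mathrm ER=x/t$. For those $n\geq 0$ with $P(\sigma>n)>0$, define
$$\omega_n=\frac{\gamma(t+n)P(\sigma>n)}{\Gamma(t)},\qquad \rho_n=\mathrm E[R\mid\sigma>n],\qquad\bar\rho=\sum_n\omega_n\rho_n .$$
The $\omega_n$ sum to one. The $\rho_n$ are positive because $b>0$, and $\rho_0=b(t)/t$.

We claim that $\rho_n$ is non-increasing. Let $n\ge1$. On $\{\sigma>n\}$, the conditional expectation of $R$ given the first $n$ steps is $V(t+n,x+X_n)$. As $V$ increases in $x$, this is at most $b(t+n)/(t+n)$. On $\{\sigma=n\}$ we have $R\ge b(t+n)/(t+n)$. Since $\rho_{n-1}$ averages $R$ over these two events,
$$\rho_n\le\rho_{n-1},\qquad\rho_n\le\frac{b(t+n)}{t+n}. \tag{8}$$

Using $\mathrm ER=x/t$, we obtain
$$\partial_xF_\sigma(z_t)=-\Gamma(t),\qquad \partial_tF_\sigma(z_t)=\mathrm E\Big[R\Big(\frac1t-\frac1{t+\sigma}\Big)\Big]=\Gamma(t)\bar\rho .$$
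The function $s\mapsto F_\sigma(z_s)$ is maximal at $t$. Hence $b'(t)=\bar\rho$ wherever $b$ is differentiable. Now $\omega_0\rho_0\le\bar\rho\le\rho_0$ and $\omega_0\ge1/(t+1)$. This proves (a).

**3. The sign of the curvature.** Keep the notation of Part 2. Set $\theta_n=\frac1{t+n}+\frac1{t+n+1}$, so that
$$t^{-2}-(t+\sigma)^{-2}=\sum_{n<\sigma}\gamma(t+n)\theta_n.$$
Differentiating $F_\sigma$ twice and using $\mathrm ER=x/t$ gives
$$(\partial_t^2+2\bar\rho\,\partial_t\partial_x)F_\sigma(z_t)=-2\,\mathrm E\big[(R-\bar\rho)\big(t^{-2}-(t+\sigma)^{-2}\big)\big]=\Gamma(t)\,q(t), \tag{9}$$
where
$$q(t)=-2\sum_n\omega_n\theta_n(\rho_n-\bar\rho)=-\sum_{i,j}\omega_i\omega_j(\theta_i-\theta_j)(\rho_i-\rho_j). \tag{10}$$
Every $\omega_n$ is positive, since $b$ increases and $P(\xi_1<0)>0$. The sequence $\theta_n$ is strictly decreasing. By (8), $\rho_n$ decreases from $\rho_0>0$ to $0$. Therefore $q(t)<0$.

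**4. The non-atomic part of $b''$.** From now on the steps are discrete. Fix bounded open intervals $I$ and $I_1$ with $\bar I\subset I_1$ and $\bar I_1\subset(0,\infty)$. If the distributional derivative $f''$ is a finite signed measure on $I$, write $\mathcal Df$ for its non-atomic part.

Such an $f$ is a difference of convex Lipschitz functions, hence so is $f^+$. We have
$$\mathcal D(f^+)=\mathbf 1_{\{f>0\}}\,\mathcal Df. \tag{11}$$
This is clear on the open set $\{f>0\}$. On its complement $f^+$ is minimal, so $(f^+)'=0$ there outside a countable set. The non-atomic part of the derivative of a function of bounded variation does not charge the zero set of that function [AFP00, Proposition 3.92]. This proves (11).

For a word $w$ of $n$ atoms, let $p_w$ be its probability and $s_w$ its sum. Put
$$f_w(t)=F(t+n,b(t)+s_w),\qquad \ell_w(t)=-\gamma(t+n)(b(t)+s_w).$$
The Bellman equation gives
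$$f_w=\ell_w+\sum_{a\in A}P(\xi_1=a)\,f_{wa}^+,\qquad f_\emptyset=0. \tag{12}$$

We need a bound on the total variation of $(f_w^+)''$ over $I$. Set
$$\varepsilon_n=\mathrm E\sup_k\frac{|X_k|}{n+1+k},\qquad \Delta_w=\frac{1+|s_w|}{n+1}+\varepsilon_n .$$
The function $f_w^+$ is the supremum, over all stopping times $\sigma\ge0$, of
$$\varphi_\sigma(t)=\beta_\sigma(t+n)-(b(t)+s_w)\Gamma_\sigma(t+n).$$
On $I_1$, the function $\Gamma_\sigma(\cdot+n)$ and its first two derivatives are $O(1/(n+1))$. Likewise, $\beta_\sigma(\cdot+n)$ and its first two derivatives are $O(\varepsilon_n)$. Both bounds are uniform in $\sigma$.

Let $\Psi$ be a convex function on $I_1$ with $\Psi''=|b''|+dt$. There is a constant $M$, independent of $w$ and $\sigma$, such that $\varphi_\sigma+M\Delta_w\Psi$ is convex and uniformly $O(\Delta_w)$ on $I_1$. The same then holds for $f_w^++M\Delta_w\Psi$. The second derivative of a convex function that is $O(\Delta_w)$ on $I_1$ has mass $O(\Delta_w)$ on $I$. Consequently
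$$|(f_w^+)''|(I)=O(\Delta_w),\qquad \sum_{|w|=n}p_w\Delta_w=\frac{1+\mathrm E|X_n|}{n+1}+\varepsilon_n\to0 . \tag{13}$$
Here $\varepsilon_n\to0$ by the strong law and dominated convergence.

By (13), we may apply $\mathcal D$ termwise in (12). Iterate $N$ times, using (11). The remainder has total variation $O(\sum_{|w|=N}p_w\Delta_w)$, which tends to zero. We obtain
$$0=\sum_wp_w\,\chi_w\,\mathcal D\ell_w .$$
Here $\chi_w(t)$ indicates that the path $w$, started at $z_t$, lies in $C$ at all times $1,\dots,|w|$. Equivalently, the rule $\sigma$ of Part 2 satisfies $\sigma>|w|$ on this path. Moreover, with $n=|w|$,
$$\mathcal D\ell_w=-\gamma(t+n)\,\mathcal Db-\big[2\gamma'(t+n)b'(t)+\gamma''(t+n)(b(t)+s_w)\big]dt .$$
Summing and comparing with the derivatives of the series (7) gives
$$\Gamma(t)\,\mathcal Db(dt)=(\partial_t^2+2b'(t)\,\partial_t\partial_x)F_\sigma(z_t)\,dt .$$
Since $b'=\bar\rho$ almost everywhere, (9) shows that $\mathcal Db=q\,dt$.

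By semiconvexity, the atoms of $b''$ are positive and sit exactly at the corners. A centred, non-degenerate discrete law has atoms of both signs, so the corners are dense by (a).

**5. The value function.** Put $M_j=\min_{0\le i\le j}(b(t+i)-X_i)$. Then $\tau_z\le j$ exactly when $M_j\le x$. By Lemma 1,
$$\partial_x^+V(t,x)=\mathrm E\frac1{t+\tau_z}=\sum_{j\ge0}\gamma(t+j)\,P(M_j\le x).$$
Each $M_j$ is discrete, so $\partial_x^2V(t,\cdot)$ is purely atomic. ∎

Theorem 3 covers both problems studied numerically in [CF20]: the coin-tossing game and the walk with steps $-1.5$, $0.2$ and $1$.

**Example 2 (the conjecture needs an additional assumption).** Let $X$ be the simple symmetric random walk. Let $b$ be any continuous function with $|b(t)|\le\mathrm{const}\cdot(1+\sqrt t)$. We construct a gain
$$g(t,x)=e^{-t}x+c(t)$$
whose stopping boundary is $b$. Implementing a boundary by a time-dependent transfer is an idea of Kruse and Strack [KS15].

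Write $\mathsf Pf(z)=\mathrm Ef(z+Z_1)$ and $\alpha(t)=e^{-t}-e^{-t-1}$. With $M_j$ as above, define
$$W_*(t,x)=\sum_{j\ge0}\alpha(t+j)\,\mathrm E(M_j-x)^+ .$$
This function is positive exactly when $x<b(t)$. For $x\le b(t)$ we have $(b(t)\wedge y-x)^+=(y-x)^+-(y-b(t))^+$, and hence
$$W_*(t,x)=\alpha(t)(b(t)-x)+\mathsf PW_*(t,x)-\mathsf PW_*(z_t).$$
The right side is negative for $x>b(t)$. Set
$$c(t)=\sum_{n\ge0}\big[\mathsf PW_*(z_{t+n})-\alpha(t+n)b(t+n)\big].$$
Then $c$ is continuous and $\mathsf Pg-g=\alpha(t)(b(t)-x)-\mathsf PW_*(z_t)$. So $U=g+W_*$ satisfies $U=\max(g,\mathsf PU)$.

Both $g$ and $U$ are bounded by a constant times $e^{-t}(1+t+|x|)$, and $\tau_z$ is a.s. finite. Optional stopping gives $U=V$ and shows that $\tau_z$ is optimal. Conditions (H1) and (H2) hold, and $\kappa\ge\alpha>0$.

For $b(t)=\sqrt t$, all assumptions of [CF20, Theorem 1] are met, yet $b$ is smooth and $C$ is convex. Thus (H3) cannot simply be dropped from Theorem 2.

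**Example 3 (a threshold for bounded boundaries).** In Example 2 take $b(t)=r\sin t$ with $0\le r\le1$. Here $u=-1$, $v=1$ and $G=2\mathbb Z$. Since $|b(t+1)-b(t)|\le2\sin\frac12<1$, condition (3) holds and $N_t$ contains every $n\ge1$.

Modulo $2$, the closure of $\{b(t+n)-n\}$ is $[-r,r]+\{0,1\}$. By Theorem 1, $V(t,\cdot)$ is non-differentiable on a dense subset of $C_t$ if and only if $r\ge\frac12$. For $r>0$ these boundaries are neither monotone nor unbounded, and their increments do not tend to zero.

## 4 Conclusion

In the setting of Theorem 1, dense non-differentiability of $V$ follows from an arithmetic condition on the boundary and the atoms. Under (H2), with $v$ the largest atom, the two are equivalent. Under the assumptions of Theorem 2, the corners of $V$ and those of $b$ are dense for exactly the same step laws.

For the Chow–Robbins game this proves the conjecture of [CF20]. It also explains why the boundary looks concave although it is concave on no interval: its second derivative is strictly negative almost everywhere, while its slope jumps upwards at a dense set of times.

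We have not shown that every exact return to the boundary produces a corner of $b$. Our argument gives this only when the slopes at the two ends of the path differ.
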